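# Local label queries learn functions of a smooth manifold projection in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression functions $f=g\circ\pi$, where $\pi$ is the closest-point projection onto an unknown $d$-dimensional manifold in $\mathbb R^D$ and $g$ is an unknown scalar $\alpha$-Hölder function, $\alpha\le1$. Cloninger and Klock proved that sparse ReLU nets estimate such functions at the intrinsic rate, and left computationally efficient estimation open. We show that the answer depends on how labels are collected. Assume that the manifold is smooth, that the inputs lie in a tube of radius smaller than its reach, and that their projections have a density bounded below. If noisy labels may be requested at small perturbations of the inputs, then for every $\gamma>0$ an estimator with running time polynomial in $N$ and $D$ has squared risk $\mathrm{poly}(D)\,N^{-2\alpha/(2\alpha+d)+\gamma}$ from $N$ labels. The requests are non-adaptive and the exponent is optimal up to $\gamma$. No monotonicity or rank condition is placed on $g$, and the displacement from the manifold may have any law within the tube. If instead only independent examples with binary labels are available, then under the continuous LWE assumption no polynomial-time estimator attains any bound $\mathrm{poly}(D)\,N^{-c}$ on the same class.

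**Keywords:** noisy manifold models, intrinsic dimension, nonlinear dimension reduction, label queries, minimax rates, computational hardness

## 1 Introduction

Many theorems explain learning in high dimensions by assuming that the inputs lie on a low-dimensional set. Cloninger and Klock [5] showed that the low dimension may instead belong to the target. Their main model is

$$f(x)=g(\pi(x)),\qquad \pi(x)=\operatorname*{argmin}_{z\in\mathcal M}|x-z|,\tag{1}$$

where the inputs may fill a tube around a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. For an $\alpha$-Hölder link $g$, empirical risk minimization over sparse ReLU nets has squared risk $DN^{-2\alpha/(2\alpha+d)}$, up to logarithms. Their result does not say how to compute the minimizer. They name the construction of an estimator that is both statistically and computationally efficient as an open problem [5, Sections 1.1 and 4.3].

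### 1.1 Main goals

We address this problem for arbitrary scalar Hölder links and every $d$. We ask for running time polynomial in $N$ and $D$, and a risk bound polynomial in $D$ with essentially the intrinsic exponent.

With independent labelled examples this is impossible under a standard cryptographic assumption. We therefore let the learner request noisy labels at points obtained by slightly changing a bounded number of coordinates of an observed input. Our main result is that this suffices.

### 1.2 Motivating examples

Efficient methods for (1) typically recover the tangent spaces of $\mathcal M$ from the responses. For general links this cannot be done.

**Scalar responses.** If $d\ge2$, a gradient of $f$ gives only one tangent direction. The others may have no visible effect nearby and still matter elsewhere on the same fibre of $\pi$.

**Plateaus.** In classification, $g$ may be constant on regions of complicated shape. Labels inside such a region do not identify its fibres. The estimator must still recognize which new inputs belong to it.

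**False fibres.** Take the surface $x_3=x_1x_2$ near the origin, with $g(z)=z_1$. Then $f$ is constant on the $x_3$-axis, which is a fibre, and also on the $x_2$-axis, which is tangent. A direction of constancy need not be normal.

Our estimator does not attempt to identify $\mathcal M$.

### 1.3 Contributions

Our assumptions are that $\mathcal M$ is sufficiently smooth, that the tube has any fixed radius below the reach, and that the projected inputs cover $\mathcal M$. They are stated as Model 1 in Section 3.

- With non-adaptive local queries, the risk $\mathrm{poly}(D)\,N^{-2\alpha/(2\alpha+d)+\gamma}$ is attainable in polynomial time for every fixed $\gamma>0$ (Theorem 3).
- With independent examples and binary labels, no polynomial rate is attainable in polynomial time, assuming that continuous LWE is hard (Theorem 4).
- No choice of queries improves the exponent $2\alpha/(2\alpha+d)$ (Proposition 5).

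The last two statements adapt known arguments. The first rests on two geometric results. Approximate translation invariance of $f$ on a small ball propagates along entire fibres (Lemma 6). Subspaces of approximate invariance then determine, up to a bounded correction, regions that contain whole fibres of the tube and on which $f$ is nearly constant (Lemma 8).

### 1.4 Related work

For curves, efficient estimators were studied by Kereta, Klock and Naumova [14] with monotone links and by Wu and Maggioni [22] with coarsely monotone links. Saidi and Kuchibhotla [18] weaken the assumptions on the input law. Shen et al. [19] give transformer analogues of the bounds in [5], without a training algorithm.

The closest work is the Manifold-Index estimator of Wu and Maggioni [23]. It attains the rate $N^{-4/(d+4)}$, up to logarithms, in polynomial time from independent examples. It requires at least $d$ response components, a link whose differential is Lipschitz and has full rank outside finitely many points, and inputs filling a tube of radius less than two thirds of the reach. We remove these conditions, at the price of queries and a smoother manifold.

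Point queries have been used for ridge and multi-index functions [6, 9], for multi-index models under Gaussian inputs [7], and for functions of the distance to a subspace or a curve [13, 2]. Local queries were introduced in [1]. Theorem 4 embeds in (1) the hardness of periodic ridge functions due to Song, Zadik and Bruna [20], which rests on [3]. See [15] for other hardness results under the manifold hypothesis, and [4] for lower bounds in active regression.

We also borrow several techniques. Lemma 6 uses differences of polynomial sequences in nilpotent groups [16], and is in the spirit of Hörmander's propagation of regularity along vector fields [12]. Proposition 7 uses the self-correction argument for polynomials [11]. Lemma 8 uses an Ekeland-type perturbation, and Lemma 9 a perceptron-type argument. The last stage applies defensive forecasting [21] to specialist predictors [10].

### 1.5 Organization of the paper

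Section 2 collects geometric facts. Section 3 states the main theorem and sketches its proof. Section 4 gives the lower bounds and discusses limitations. Sections 5 and 6 contain the proofs.

### 1.6 General notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $(t)_+=\max(t,0)$, and $[D]=\{1,\dots,D\}$. For $I\subset[D]$, the space $\mathbb R^I$ is spanned by the coordinate vectors $e_i$, $i\in I$. The orthogonal projector onto a subspace $V$ is $P_V$. Running time counts arithmetic operations, square roots, comparisons and random draws; we disregard rounding of real numbers.

## 2 Preliminaries

### 2.1 Differential geometry

Let $\mathcal M\subset\mathbb R^D$ be a compact $d$-dimensional submanifold without boundary, scaled to have reach at least $1$. Its tangent and normal spaces at $z$ are $T_z$ and $N_z$, and $P_z=P_{T_z}$. Put $\mathcal M(t)=\{x:\operatorname{dist}(x,\mathcal M)\le t\}$.

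By [8, Theorem 4.8], $\pi$ is $(1-t)^{-1}$-Lipschitz on $\mathcal M(t)$ for $t<1$. Moreover $\pi(z+u)=z$ if $u\in N_z$ and $|u|<1$. These points $z+u$ form the *fibre* of $z$.

**Definition 1.** $\mathcal M$ is *$(n,\Lambda)$-regular* if for every $z\in\mathcal M$ there are an orthonormal basis $A\in\mathbb R^{D\times d}$ of $T_z$ and a $C^{n+1}$ chart $\psi:\{\tau\in\mathbb R^d:|\tau|\le1/\Lambda\}\to\mathcal M$ such that:

- $\psi(0)=z$ and $A^\top(\psi(\tau)-z)=\tau$;
- the image of $\psi$ contains all points of $\mathcal M$ within $1/\Lambda$ of $z$;
- all partial derivatives of orders $1,\dots,n+1$ have norm at most $\Lambda$.

A compact $C^\infty$ submanifold has this property for every $n$ and a suitable $\Lambda$.

For $u\in N_z$, the shape operator $S_u=(\langle u,\partial_i\partial_j\psi(0)\rangle)_{i,j}$ satisfies $\|S_u\|\le|u|$ [17, Proposition 6.1]. Definition 1 gives $\|P_z-P_{z'}\|\le d\Lambda|z-z'|$, and hence

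$$|P_z(x-z)|\le(1+d\Lambda)\,|\pi(x)-z|\qquad\text{if }\operatorname{dist}(x,\mathcal M)<1.\tag{2}$$

### 2.2 Bases of maximal volume

**Lemma 2 (Auerbach).** A compact spanning subset $\mathcal G$ of a Euclidean space contains a basis in which every element of $\mathcal G$ has coefficients in $[-1,1]$.

*Proof.* Maximize the absolute determinant and apply Cramer's rule. ∎

## 3 Estimation with local queries

**Model 1.** Fix $d,n\in\mathbb N$, $\alpha\in(0,1]$, $q\in(0,1)$ and $\Lambda\ge2$.

1. $\mathcal M$ has reach at least $1$ and is $(n,\Lambda)$-regular.
2. $g:\mathcal M\to[0,1]$ satisfies $|g(z)-g(z')|\le\Lambda|z-z'|^\alpha$, and $f=g\circ\pi$.
3. The input law $\mu$ is supported in $\mathcal M(q)$, and $\mu(|\pi(X)-z|\le t)\ge t^d/\Lambda$ for all $z\in\mathcal M$ and $t\in(0,1]$.
4. A label requested at $x$ is a variable $Y$ with mean $f(x)$ and $|Y|\le\Lambda$. Labels are independent given their locations.

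The learner knows these parameters and can draw independent unlabelled points from $\mu$. It does not know $\mathcal M$, $g$ or $\mu$.

**Theorem 3.** For all $d,\alpha,q$ and $\gamma\in(0,1)$ there are $n=n(d,\gamma)$, $C=C(d,\alpha,q,\gamma)$ and a randomized estimator $\hat f$ with the following properties under Model 1, for all $D,\Lambda,N$.

1. It uses at most $N$ unlabelled points and $N$ labels. All query locations are chosen before any label is seen.
2. Each query is within $1/\Lambda$ of an unlabelled point and differs from it in at most $C$ coordinates.
3. Constructing $\hat f$, and evaluating it at a point, take time $(D\Lambda N)^C$.
4. Its values lie in $[0,1]$, and

$$\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\le(D\Lambda)^C\,N^{-\frac{2\alpha}{2\alpha+d}+\gamma}.\tag{3}$$

The theorem also covers the standard Gaussian label noise of [5]. With probability at least $1-2/N$, all noise variables have modulus at most $2\sqrt{\log N}$. Conditioned on this event they remain independent and centred. Enlarge $\Lambda$ accordingly and absorb the logarithm into $\gamma$.

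**Proof sketch.** On a small ball, $f$ is close to a function of boundedly many linear forms. We measure $f$ on a few $d$-dimensional planes through the ball, which costs little more than $d$-dimensional regression. From these measurements we find a subspace of bounded codimension along which $f$ is approximately invariant.

This invariance holds far beyond the ball. A small translation at a point of a fibre induces a motion on $\mathcal M$. After a change of step length, its Taylor coefficients are polynomial in the position along the fibre. It follows that the motion induced at a distant point is approximately a composition of motions induced inside the ball.

It remains to decide which subspaces apply to a new input. A maximal-volume argument shows that $d$ of them, corrected by boundedly many unlabelled points, define a region that contains a given fibre and on which $f$ is nearly constant, apart from a set of small probability. We list polynomially many candidate regions and aggregate them. The statistical price of the list is logarithmic in its length.

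## 4 Lower bounds

### 4.1 Independent examples

Let $w$ be a uniformly random unit vector in $\mathbb R^\nu$. A *continuous LWE sample* is a pair $(y,\zeta)$, where $y$ has density $e^{-\pi|y|^2}$ and

$$\zeta=2\sqrt\nu\,\langle w,y\rangle+e\pmod 1,$$

with $e$ independent of $y$ and of density $2e^{-4\pi e^2}$. In these densities, and inside cosines, $\pi$ is the usual constant.

The *CLWE assumption* says that no polynomial-time algorithm distinguishes such samples, with constant advantage, from samples in which $\zeta$ is uniform and independent of $y$. By [3], such an algorithm would give polynomial-time quantum algorithms for worst-case GapSVP and SIVP within polynomial factors.

**Theorem 4.** Assume CLWE. For all $d,n,\alpha,q$ there is $\Lambda$ with the following property. For no $C,c>0$ does an estimator, using $N$ independent examples $(X,Y)$ with $X\sim\mu$ and $Y\in\{0,1\}$, have construction and evaluation time $(DN)^C$ and risk at most $D^CN^{-c}$ throughout Model 1. This holds even if $\mu$ is known.

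### 4.2 The statistical exponent

**Proposition 5.** For $\Lambda\ge\Lambda(d,n)$ and $D>d$, every estimator using $N$ labels, even at adaptively chosen points of the domain of $\pi$, has worst-case risk at least $c_{d,\alpha}N^{-2\alpha/(2\alpha+d)}$ in Model 1.

### 4.3 Context and pitfalls

Queries thus leave the statistical exponent unchanged and remove the computational obstruction. Three limitations should be kept in mind.

**Pitfall 1.** The exponent $C$ is very large and grows as $\gamma\to0$ or $q\to1$. The estimator is not a practical procedure, and it is not a trained ReLU net.

**Pitfall 2.** We use $n=O(d\gamma^{-3})$ derivatives of $\mathcal M$. The proof gives neither $\gamma=0$ nor bounds uniform over all manifolds of given reach and volume.

**Pitfall 3.** Unlike [5], we require that the projected inputs cover $\mathcal M$, and our tube has constant radius rather than a radius proportional to the local reach.

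## 5 Proofs for Section 3

### 5.1 Parameters

Fix

$$\omega=\tfrac{1-q}4,\quad k=\lceil31/\gamma\rceil,\quad p=k(2kd+1),\quad n=pk,\quad m=(n+1)^d+d.$$

We write $a\lesssim b$ if $a\le(D\Lambda)^Cb$ with $C$ depending only on $d,\alpha,q,k$. The notation $O(\cdot)$ has the same meaning, except that $B^{O(1)}$ denotes a power of $B$ whose exponent depends only on these four parameters.

All scales are powers of an integer $B$:

$$h=B^{-n},\quad\rho=B^{-2},\quad r=B^{-9p},\quad r_1=B^{-10p},\quad\delta=B^{15p}h^\alpha.$$

Implicit constants never depend on $B$. We assume $B\ge(D\Lambda)^{C_0}$, with $C_0$ so large that $\sqrt B$ exceeds each implicit constant below. Every failure probability will be at most $B^{O(1)}e^{-\sqrt B}$, so we may also assume that their sum is at most $h^2$.

We use throughout that $|f(x)-f(x')|\lesssim|x-x'|^\alpha$ on $\mathcal M(1-\omega/2)$.

### 5.2 Propagation of invariance along a fibre

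**Lemma 6.** Let $z\in\mathcal M$ and $|v|\lesssim1$. Let $W$ be a $d$-dimensional subspace with $|w|\lesssim|P_zw|$ for $w\in W$, and let $p<L\le B^4$. Suppose that $x_j\in z+N_z$ and $t_j\in\mathbb R$ are affine functions of $j$, with $|x_j-z|\le1-\omega$ and $|t_j|\le r$ for $0\le j\le L$. Put

$$\lambda_j=\det(\mathrm{Id}-S_{x_j-z})^{2k},\qquad s_j=\lambda_jt_j.$$

If $|f(y+s_jv)-f(y)|\le\eta$ for all $0\le j\le p$ and all $y\in x_j+W$ with $|y-x_j|\le B^{-4}$, then

$$|f(x_L+s_Lv)-f(x_L)|\lesssim L^p\eta+h^\alpha.$$

Note that $\omega^{2kd}\le\lambda_j\le2^{2kd}$ for $0\le j\le L$.

*Proof.* **1. The induced motion.** Let $A,\psi$ be the chart at $z$, and let $U:\mathbb R^d\to W$ invert $A^\top|_W$. On a ball of radius $\gtrsim1$ define

$$H(\tau)=(D\psi(\tau)^\top U)^{-1}D\psi(\tau)^\top,\qquad F_j(\tau)=H(\tau)(\psi(\tau)-x_j).$$

Then $H(\tau)U=\mathrm{Id}$ and $\ker H(\tau)=N_{\psi(\tau)}$. Hence, for small $\tau$, the point $y=x_j+UF_j(\tau)$ lies in the fibre of $\psi(\tau)$. For small $s$ and $\tau'$, the point $y+sv$ lies in the fibre of $\psi(\tau')$ exactly when

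$$F_j(\tau')-F_j(\tau)=sH(\tau')v.\tag{4}$$

The map $F_j$ is affine in $j$. It satisfies $F_j(0)=0$ and $DF_j(0)=K_j:=\mathrm{Id}-S_{x_j-z}$, where $\|K_j^{-1}\|\le1/\omega$. By the implicit function theorem, (4) can be solved for either of $\tau,\tau'$ in a neighbourhood of radius $\gtrsim1$, with derivatives up to order $k+1$ of size $O(1)$. Write $\tau'=\tau+\Xi_j(s,\tau)$. Then $\Xi_j(0,\tau)=0$.

**2. Polynomial dependence on $j$.** Say that a function of $j$ has *type $e$* if it equals $R(j)/(\det K_j)^e$ for a polynomial $R$ of degree at most $de$. Types add under multiplication, and type $e$ implies type $e+1$. An entry of $K_j^{-1}$ times an affine function of $j$ has type $1$.

With $\tilde F_j(\tau)=F_j(\tau)-K_j\tau$, equation (4) reads

$$\Xi_j=K_j^{-1}\big[sH(\tau+\Xi_j)v-\tilde F_j(\tau+\Xi_j)+\tilde F_j(\tau)\big].$$

Consider a Taylor term of degree $i$ in $(s,\tau)$ on the right. It contains no homogeneous part of $\Xi_j$, or one part of degree at most $i-1$, or at least two parts of total degree at most $i$. By induction, the coefficients of $\Xi_j$ of degree $i\le k$ have type $2i-1$, and hence type $2k$.

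Define

$$\Phi_j(t,\tau)=\big(t,\ \tau+\Xi_j(\lambda_j(t_j/r)\,t,\ \tau)\big).$$

Every Taylor term of $\Xi_j$ contains a factor $s$, so $\lambda_j$ clears its denominator. Thus, up to total degree $k$, each coefficient of the displacement that multiplies $t^e$ is a polynomial in $j$ of degree at most $e(2kd+1)$.

Let $\mathbf m(t,\tau)$ list the monomials of degrees $1,\dots,k$. For $0\le j\le L$, Taylor's theorem gives matrices $G_j$ with $\|G_j^{\pm1}\|\lesssim1$ and

$$\mathbf m(\Phi_j^{\pm1}(t,\tau))=G_j^{\pm1}\mathbf m(t,\tau)+O\big((|t|+|\tau|)^{k+1}\big).\tag{5}$$

The matrix $G_j-\mathrm{Id}$ strictly raises the power of $t$, so any product of $k+1$ such matrices vanishes. An entry that raises this power by $e\in[k]$ is a polynomial in $j$ of degree at most $e(2kd+1)$. These polynomials define $G_j$ for all integers $j$.

**3. $G_L$ is a short word in $G_0,\dots,G_p$.** Put $G^{(0)}_j=G_j$ and

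$$G_j^{(i+1)}=G^{(i)}_{j+1}(G^{(i)}_j)^{-1}=\mathrm{Id}+(G^{(i)}_{j+1}-G^{(i)}_j)(G^{(i)}_j)^{-1}.$$

We claim that an entry of $G_j^{(i)}-\mathrm{Id}$ raising the power by $e$ has degree at most $e(2kd+1)-i$, where negative degree means zero. Indeed, taking the difference lowers degrees by one. The entries of the inverse have degree at most $e(2kd+1)$, by the finite Neumann series. The claim follows by induction, and gives $G^{(p+1)}_j=\mathrm{Id}$.

For $i\le p$, the matrix $G_0^{(i)}$ is a word of length $2^i$ in $G_0^{\pm1},\dots,G_p^{\pm1}$. Since $G^{(i)}_{j+1}=G_j^{(i+1)}G_j^{(i)}$, Pascal's rule shows that $G_L$ is a word in these matrices of length

$$\ell\le\sum_{i\le p}\binom Li2^i\le(2L+1)^p\lesssim B^{4p}.$$

**4. Following the word.** Start at $(r,0)$ and apply the corresponding maps $\Phi_j^{\pm1}$. Each step moves $\tau$ by $O(r)$, so $|\tau|\lesssim\ell r\lesssim B^{-5p}$ throughout. In particular all steps are defined and $|UF_j(\tau)|\le B^{-4}$. By Step 1 and the hypothesis, each step changes $g(\psi(\tau))$ by at most $\eta$.

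By nilpotency, a product of at most $\ell$ of the matrices has norm $O(\ell^k)$. Summing the errors in (5), the endpoint differs from $\Phi_L(r,0)$ by

$$O\big(\ell\cdot\ell^k(\ell r)^{k+1}\big)=O\big((\ell^2r)^{k+1}\big)\lesssim B^{-p(k+1)}\le h.$$

The $\tau$-component of $\Phi_L(r,0)$ is the chart coordinate of $\pi(x_L+s_Lv)$. Hölder continuity of $g$ finishes the proof. ∎

### 5.3 First stage: subspaces of invariance

To *measure* $f$ at $x$ means to average $\lceil Bh^{-2\alpha}\rceil$ labels there. Call the result $\bar f(x)$.

Draw $B^{6d}$ points from $\mu$, called *anchors*. For each anchor $a$ and all $J\subset I\subset[D]$ with $|J|=d$ and $|I|\le m$, do the following.

**(a)** Measure $f$ at $a+y$ for $y\in h\mathbb Z^J\cap[-1/B,1/B]^J$. For any $y\in\mathbb R^J$, let $\bar f_0(y)$ be the measurement at the nearest of these grid points.

**(b)** For each $i\notin I$, draw $B^2$ independent pairs $(w,s)$ uniformly from $[-\rho,\rho]^{I\setminus J}\times[-r,r]$. For each pair, measure $f$ at $a+w+y+se_i$ for all $y\in h\mathbb Z^J\cap[-\rho,\rho]^J$.

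**(c)** Enumerate the polynomial maps $\Pi:\mathbb R^I\to\mathbb R^J$ of degree less than $n$ with coefficients in $h\mathbb Z\cap[-B,B]$. For each $\Pi$ and each $i\notin I$, search for one $b_i\in h\mathbb Z^I\cap[-1,1]^I$ such that

$$\big|\bar f(a+w+y+se_i)-\bar f_0(\Pi(w+y+sb_i))\big|\le Bh^\alpha\tag{6}$$

at all points measured in (b) for this $i$. If the search succeeds for every $i$, add $V=\{e_i-b_i:i\notin I\}^\perp$ to a list $\mathcal V$.

Each $V$ has dimension $|I|\le m$. The searches for different $i$ are separate, so the running time and $|\mathcal V|$ are $B^{O(1)}$. The number of labels is $O(B^{6d+3}h^{-d-2\alpha})$.

For $V\in\mathcal V$ define the norm

$$\|v\|_V=|P_{V^\perp}v|+(r_1/h)|P_Vv|\ \ge\ |v|.$$

**Proposition 7.** Except with probability $B^{O(1)}e^{-\sqrt B}$, the following hold. Every $z\in\mathcal M$ has an anchor $a$ with $|\pi(a)-z|\le B^{-5}$. Every $x\in\mathcal M(1-2\omega)$ has a subspace $V\in\mathcal V$ with

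$$|f(x+v)-f(x)|\le r_1\delta\qquad\text{whenever }\|v\|_V\le r_1.\tag{7}$$

*Proof.* **1. The good event.** By the covering assumption, a maximal $(B^{-5}/2)$-separated subset of $\mathcal M$ has $O(B^{5d})$ points. The ball of that radius around each has probability $\gtrsim B^{-5d}$ under $\pi(X)$. A union bound gives the assertion on anchors. By Hoeffding's inequality, we may also assume that all measurements have error at most $h^\alpha$.

For given $a,I,J,i$ and a grid vector $b$, call $(w,s)$ *good for $b$* if

$$|f(y+s(e_i-b))-f(y)|\le2Bh^\alpha\quad\text{for all }y\in a+w+sb+[-\rho,\rho]^J.$$

If more than a fraction $1/B$ of pairs are not good for $b$, then all $B^2$ drawn pairs are good with probability at most $e^{-B}$. By a union bound, we may assume that this never happens.

**2. A correct guess in (c).** Fix an anchor $a$, and let $\psi$ be the chart at $\pi(a)$. Let $E$ be the span of the derivatives of $\psi$ at $0$ of orders $1,\dots,n$. Then $\dim E\le(n+1)^d$.

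For $|\tau|\lesssim\rho$, Taylor's theorem puts every unit tangent vector at $\psi(\tau)$ within $O(\rho^n)$ of $E$. Suppose that $x,x'$ are within $O(\rho)$ of $a$ and $x-x'\perp E$. Then $x'$ is within $O(h)$ of the fibre of $\pi(x)$, so

$$|f(x)-f(x')|\lesssim h^\alpha.\tag{8}$$

Apply Lemma 2 to the vectors $P_{\pi(a)}e_i$ and to the vectors $P_Ee_i$. Let $J$ be the first resulting index set and $I$ the union of the two. Then

$$|y|\lesssim|P_{\pi(a)}y|\quad\text{for }y\in\mathbb R^J,\tag{9}$$

and for every $i\in[D]$ there is $b_i^*\in[-1,1]^I$ with $e_i-b_i^*\perp E$.

For small $y\in\mathbb R^I$, let $\Pi^*(y)\in\mathbb R^J$ be such that $a+\Pi^*(y)$ and $a+y$ lie in the same fibre. Explicitly, $\Pi^*(y)=UH(\tau)(\psi(\tau)-a)$, where $U,H$ are as in Lemma 6 with $W=\mathbb R^J$, and $\tau$ solves $D\psi(\tau)^\top(a+y-\psi(\tau))=0$.

We have $\Pi^*(0)=0$. By the implicit function theorem, the derivatives of $\Pi^*$ up to order $n$ are $O(1)$ on a ball of radius $\gtrsim1$. Its rounded Taylor polynomial $\Pi$ therefore occurs in (c), and

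$$|\bar f_0(\Pi(y))-f(a+y)|\lesssim h^\alpha\qquad\text{for }y\in[-2\rho,2\rho]^I.\tag{10}$$

By (8) and (10), a rounding of $b_i^*$ satisfies (6). So every search succeeds for this $\Pi$. Let $b_i$ be the vectors actually found, let $v_i=e_i-b_i$, and let $V$ be the resulting subspace. By (6), (10) and Hölder continuity, all drawn pairs are good for $b_i$. Hence a fraction at least $1-1/B$ of all pairs are good for $b_i$.

**3. From most pairs to all nearby points.** Let $x\in a+\mathbb R^I$ with $|x-a|\le\rho/4$, let $|s|\le r/B$, and put $z=\pi(x)$. Since $|z-\pi(a)|\lesssim\rho$, estimate (9) also holds with $P_z$.

For a sufficiently large $Q\lesssim1$, draw $\Delta'$ uniformly from $[-\rho/Q,\rho/Q]^{I\setminus J}$. Independently draw $t$ uniformly from $[-r/Q,r/Q]$. Let $\Delta$ be the unique element of $(\Delta'+\mathbb R^J)\cap N_z$. With $L=p+1$, set

$$x_j=x+(L-j)\Delta,\qquad t_j=s/\lambda_L+(L-j)t,\qquad s_j=\lambda_jt_j,$$

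where $\lambda_j$ is as in Lemma 6. Our choice of $Q$ ensures $|x_j-a|\le\rho/2$ and $|t_j|,|s_j|\le r$.

For $j\le p$, let $w_j$ be the $(I\setminus J)$-component of $x_j-a-s_jb_i$. That component of $x_j-a$ is uniform on a cube of side $\gtrsim\rho$. Given $\Delta'$, the variable $s_j$ is uniform on an interval of length $\gtrsim r$. Shears preserve volume, so $(w_j,s_j)$ has density $O(1)$ relative to the law in (b).

The probability that some $(w_j,s_j)$ is not good is thus $O(1/B)$, which is less than $1$. Choose an outcome in which all are good. Lemma 6, with $W=\mathbb R^J$, gives

$$|f(x+sv_i)-f(x)|\lesssim Bh^\alpha.\tag{11}$$

Now let $x\in\mathbb R^D$ be any point with $|x-a|\le B^{-3}$. The point $x'=a+\sum_l\langle x-a,e_l\rangle b_l^*$ lies in $a+\mathbb R^I$, is within $\rho/4$ of $a$, and satisfies $x-x'\perp E$. By (8), estimate (11) holds at $x$ as well.

**4. From the ball to whole fibres.** Let $x\in\mathcal M(1-\omega)$, suppose that $z=\pi(x)$ is within $B^{-4}$ of $\pi(a)$, and let $|s|\le r_1$. Take

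$$L=B^4,\quad x_0=a-P_z(a-z),\quad x_j=x_0+\tfrac jL(x-x_0),\quad t_j=s/\lambda_L,\quad W=T_z.$$

By (2), $|x_j-a|\lesssim B^{-4}$ for $j\le p$. Also $|s_j|\le r/B$. So (11) verifies the hypothesis of Lemma 6, which yields

$$|f(x+sv_i)-f(x)|\lesssim B^{4p+1}h^\alpha.\tag{12}$$

Finally, let $x\in\mathcal M(1-2\omega)$. Choose an anchor with $|\pi(a)-\pi(x)|\le B^{-5}$, and take its subspace $V$ from Step 2. Every $v\in V^\perp$ equals $\sum_{i\notin I}\langle v,e_i\rangle v_i$. If $|v|\le r_1$, we add these terms one at a time. The intermediate points are within $O(r_1)$ of $x$, so (12) applies to each.

A further displacement of length at most $h$ in $V$ changes $f$ by $O(h^\alpha)$. The total change is $O(B^{4p+1}h^\alpha)$, which is at most $B^{5p}h^\alpha=r_1\delta$. ∎

### 5.4 Regions of near constancy

From now on we condition on the event of Proposition 7.

**Lemma 8.** For every $z\in\mathcal M$ there are $\xi_1,\dots,\xi_d\in T_z$ of norm at most $1/h$, each within distance $1$ of some member of $\mathcal V$, such that

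$$|x-z|\le q+\omega\ \text{ and }\ \max_i|\langle\xi_i,x-z\rangle|\le\frac\omega{4d}\quad\Longrightarrow\quad|f(x)-g(z)|\le2\delta.$$

*Proof.* The set

$$\mathcal G=\{\xi\in T_z:\ |\xi|\le1/h,\ \operatorname{dist}(\xi,V)\le1\text{ for some }V\in\mathcal V\}$$

is compact and contains the unit ball of $T_z$. Choose $\xi_1,\dots,\xi_d\in\mathcal G$ by Lemma 2. Define

$$\Theta(x)=\frac{3\sqrt d}\omega\Big(\sum_i\langle\xi_i,x-z\rangle^2\Big)^{1/2},\qquad\chi(x)=\frac{(|x-z|-q-\omega)_+}\omega,$$

$$\phi(x)=\min\big\{1,\ (|f(x)-g(z)|/\delta-1)_+\big\}.$$

At a counterexample to the lemma we would have $\phi-\chi-\Theta\ge1/4$. Suppose that one exists, and let $x$ maximize $\phi-\chi-\Theta$ over $|x-z|\le1-\omega$. The maximum is positive, so $|x-z|<1-2\omega$ and $|f(x)-g(z)|>\delta$.

Take $V$ from (7) at this point. For $\|v\|_V\le r_1$, maximality and (7) give

$$\Theta(x+v)\ge\Theta(x)-r_1-r_1/\omega.$$

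Hence $v\mapsto\Theta(x+v)+(2/\omega)\|v\|_V$ is larger on the sphere $\|v\|_V=r_1$ than at $0$. It therefore has a minimizer $v$ with $\|v\|_V<r_1$.

By (7), $f(x+v)\ne g(z)$, so $x+v$ is not in the fibre of $z$. Thus $\Theta(x+v)>0$, and $\Theta$ is differentiable there. For some unit vector $u\in\mathbb R^d$,

$$\xi:=\frac\omega2\nabla\Theta(x+v)=\frac{3\sqrt d}2\sum_iu_i\xi_i.$$

Minimality gives $|\langle\xi,v'\rangle|\le\|v'\|_V$ for all $v'$. Therefore $|P_{V^\perp}\xi|\le1$ and $|\xi|\le1+r_1/h\le1/h$, which means that $\xi\in\mathcal G$. But $\xi$ has a coefficient of modulus at least $3/2$, contradicting Lemma 2. ∎

The vectors $\xi_i$ may be very long. What matters is that $\mathcal V$ contains them up to errors of bounded norm.

### 5.5 Second stage: a list of candidate regions

Put $\kappa=\omega^2/(11d)$ and $T=\lceil h^{-d-2\alpha}\rceil$. Draw $\lceil4/\kappa^2\rceil$ fresh unlabelled batches, each of size $BT$.

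For an anchor $a$, consider every subspace spanned by one $V\in\mathcal V$ and at most $4/\kappa^2$ differences $X-a$, with $X$ in the batches. In each such subspace take a grid that is a $(\kappa/2)$-net of the ball of radius $1/h$. Let $\mathcal L_a$ be the union of these grids.

Let $\mathcal R$ consist of all regions in which $u=x-a$ satisfies

$$|u|\le2,\qquad\max_{i\in[d]}|\langle l_i,u\rangle-c_i|\le4\kappa,\qquad|u|^2-2\langle l_0,u\rangle+c_0\le q^2+6\kappa.\tag{13}$$

Here $a$ is an anchor, $l_0,\dots,l_d\in\mathcal L_a$, and $c_0,\dots,c_d\in\kappa\mathbb Z\cap[-2/h,2/h]$. All the subspaces have bounded dimension, so $\mathcal R$ can be listed in time $B^{O(1)}$.

For the analysis, let $Z$ be a maximal $(h/B)$-separated subset of $\mathcal M$. Then $|Z|\lesssim(B/h)^d$, and the cells

$$\mathcal C_z=\{x\in\mathcal M(q):|\pi(x)-z|\le h/B\},\qquad z\in Z,$$

cover the support of $\mu$.

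**Lemma 9.** Except with probability $B^{O(1)}e^{-B}$, each $z\in Z$ has a region $R_z\in\mathcal R$ and a set $\mathcal E_z$ with $\mu(\mathcal E_z)\le(d+1)/T$ such that

$$\mathcal C_z\setminus\mathcal E_z\subset R_z,\qquad|f-g(z)|\le2\delta\ \text{ on }R_z\setminus\mathcal E_z.$$

*Proof.* Choose an anchor with $|a-z|\le1$. Put $\xi_0=z-a$, and take $\xi_1,\dots,\xi_d$ from Lemma 8. For each $i\in\{0,\dots,d\}$, start with a subspace $V\in\mathcal V$ within distance $1$ of $\xi_i$, and consider the set

$$\{x:\ |x-a|\le2,\ |\langle P_{V^\perp}\xi_i,x-a\rangle|>\kappa\}.$$

If its mass exceeds $1/T$, then the next batch contains a point $X$ in it, except with probability $e^{-B}$. Adjoin $X-a$ to $V$ and repeat. Each step lowers $|P_{V^\perp}\xi_i|^2$ by more than $\kappa^2/4$, so there are fewer than $4/\kappa^2$ steps.

At the end choose $l_i\in\mathcal L_a$ within $\kappa/2$ of $P_V\xi_i$, and choose $c_i$ within $\kappa$ of $\langle\xi_i,\xi_0\rangle$. Let $\mathcal E_z$ be the union of the $d+1$ final sets, and let $R_z$ be the region (13). For $x\notin\mathcal E_z$ with $|u|\le2$, we have $|\langle l_i-\xi_i,u\rangle|\le2\kappa$. Consequently, for $i\in[d]$,

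$$\big|\langle l_i,u\rangle-c_i-\langle\xi_i,x-z\rangle\big|\le3\kappa,\qquad\big||u|^2-2\langle l_0,u\rangle+c_0-|x-z|^2\big|\le5\kappa.$$

If $x\in\mathcal C_z$, then $|u|\le2$ and $|x-z|^2\le q^2+\kappa$. By (2), $|\langle\xi_i,x-z\rangle|$ is $O(1/B)$ and hence at most $\kappa$. This proves the inclusion.

If $x\in R_z\setminus\mathcal E_z$, then $|\langle\xi_i,x-z\rangle|\le7\kappa\le\omega/(4d)$ and $|x-z|^2\le q^2+11\kappa\le(q+\omega)^2$. Lemma 8 applies. ∎

### 5.6 Third stage and proof of Theorem 3

Draw fresh points $X_1,\dots,X_T$ and request one label $Y_t$ at each. Let $\mathcal J=\mathcal R\times(h^\alpha\mathbb Z\cap[0,1])$. For $j=(R,c)\in\mathcal J$ and $y\in[0,1]$, define

$$\beta_j(x,y)=\mathbf 1_R(x)\operatorname{sign}(c-y)\,(|c-y|-3\delta)_+.$$

Set $\theta=1/(8\Lambda^2)$ and start with weights $W_{1,j}=1$. In round $t$, let $f_t(x)$ be the smallest $y\in[0,1]$ with

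$$\sum_jW_{t,j}\,\beta_j(x,y)=0.$$

The sum is continuous and piecewise linear in $y$, nonnegative at $0$ and nonpositive at $1$. So $f_t(x)$ exists and is computable in time $B^{O(1)}$. Update

$$W_{t+1,j}=W_{t,j}\big[1+\theta\,\beta_j(X_t,f_t(X_t))\,(Y_t-f_t(X_t))\big].$$

The factors lie in $[1/2,3/2]$. The estimator is $\hat f=T^{-1}\sum_tf_t$.

**Risk.** Condition on the events of Proposition 7 and Lemma 9. For $z\in Z$, choose $j=(R_z,c)$ with $|c-g(z)|\le\delta$, and write $\beta_{z,t}(x)=\beta_j(x,f_t(x))$. Since $|f-c|\le3\delta$ on $R_z\setminus\mathcal E_z$,

$$\beta_{z,t}\,(f-f_t)\ge\beta_{z,t}^2\qquad\text{outside }\mathcal E_z.$$

On $\mathcal E_z$, this inequality fails by at most $2$.

The definition of $f_t$ preserves the total weight, so $W_{T+1,j}\le|\mathcal J|$. Use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, and $(Y_t-f_t(X_t))^2\le4\Lambda^2$. This gives

$$\log|\mathcal J|\ge\theta\sum_t\mathbb E\int\Big(\beta_{z,t}(f-f_t)-\tfrac12\beta_{z,t}^2\Big)d\mu\ \ge\ \frac\theta2\sum_t\mathbb E\int\beta_{z,t}^2\,d\mu-2\theta(d+1).$$

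Since $\log|\mathcal J|\lesssim B$, we get $\sum_t\mathbb E\int\beta_{z,t}^2\,d\mu\lesssim B$.

On $\mathcal C_z\setminus\mathcal E_z$ we have $|f_t-f|\le|\beta_{z,t}|+6\delta$. Therefore, $\mu$-almost everywhere,

$$(f_t-f)^2\le72\delta^2+\sum_{z\in Z}\big(2\beta_{z,t}^2+\mathbf 1_{\mathcal E_z}\big).$$

Apply Jensen's inequality and add the failure probability $h^2$:

$$\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\lesssim\delta^2+\frac{B|Z|}T+h^2\lesssim B^{30p}h^{2\alpha}=B^{-p(2\alpha k-30)}.$$

**Resources.** The three stages use at most $B^ph^{-d-2\alpha}=B^{p(1+k(d+2\alpha))}$ labels, and at most as many unlabelled points. No query location depends on a label. Each query is a sample point, or is within $O(1/B)$ of an anchor and differs from it in at most $m+1$ coordinates. The running time is $B^{O(1)}$.

Choose $B=\lfloor N^{1/(p+pk(d+2\alpha))}\rfloor$. If $B\ge(D\Lambda)^{C_0}$, then (3) follows from

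$$\frac{2\alpha k-30}{1+k(d+2\alpha)}\ge\frac{2\alpha}{d+2\alpha}-\frac{31}k.$$

Otherwise $N\lesssim1$, and $\hat f=0$ satisfies (3). ∎

## 6 Proofs for Section 4

### 6.1 Proof of Theorem 4

Write $\mathbb R^D=\mathbb R^{d+1}\times\mathbb R^\nu$, with $w$ and $y$ in the second factor. Put

$$\vartheta=q/2,\qquad\sigma=q/\sqrt\nu,\qquad\Omega=2\nu/(q\sin\vartheta).$$

Let $\mathcal M_w$ be the unit sphere in the span of $(\cos\vartheta)e_1+(\sin\vartheta)w,\ e_2,\dots,e_{d+1}$. In this orthonormal basis define

$$g(z)=\frac12+\frac{e^{-\pi/4}}\Omega\min\{1,(4z_2-1)_+\}\cos(2\pi\Omega z_1/z_2),$$

with $g=1/2$ where $z_2\le1/4$. The Lipschitz constant of $g$ is bounded by an absolute constant.

Let $\mu$ be the equal mixture of the uniform law on the unit sphere of $\mathbb R^{d+1}$ and the law of $e_2+\sigma y$ conditioned on $|y|\le\sqrt\nu$. The conditioning excludes an event of exponentially small probability. The law $\mu$ does not depend on $w$ and is supported in $\mathcal M_w(q)$.

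On the first component, the coordinates of the projection are proportional to $(x_1\cos\vartheta,x_2,\dots,x_{d+1})$. Their density is bounded below, so Model 1 holds with $\Lambda$ independent of $\nu$. Binary labels on this component can be generated without knowing $w$.

On the second component,

$$f(e_2+\sigma y)=\tfrac12+F(y)/\Omega,\qquad F(y)=e^{-\pi/4}\cos(4\pi\sqrt\nu\langle w,y\rangle)=\mathbb E[\cos2\pi\zeta\mid y].$$

So a continuous LWE sample yields a correctly distributed example: draw a Bernoulli label with mean $1/2+\cos(2\pi\zeta)/\Omega$.

Suppose that an estimator as in the theorem exists. With $N$ polynomial in $\nu$, its risk is at most $1/(\nu\Omega^2)$. Let $\hat F(y)$ be $\Omega(\hat f(e_2+\sigma y)-1/2)$, clipped to $[-1,1]$. By Markov's inequality, with probability $1-o(1)$, a fresh sample satisfies

$$\mathbb E\big[\hat F(y)\cos2\pi\zeta\mid\hat F\big]=\mathbb EF^2+o(1)=\tfrac12e^{-\pi/2}+o(1)>\tfrac1{11}.$$

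If $\zeta$ is uniform and independent of $y$, this expectation is zero for any $\hat F$. In that case we stop the estimator at its time bound if necessary. An average over $\nu$ fresh samples distinguishes the two cases, contradicting the assumption. ∎

### 6.2 Proof of Proposition 5

Let $\mathcal M$ be a unit sphere, let $\mu$ be uniform on it, and use Bernoulli labels. Choose $K\asymp\varepsilon^{-d}$ disjoint bumps of radius $\varepsilon$ and height a small multiple of $\varepsilon^\alpha$. Add them to $1/2$ with independent random signs.

A query depends on at most one sign. Flipping sign $j$ therefore changes the law of the observations by relative entropy at most $C\varepsilon^{2\alpha}\mathbb EN_j$, where $N_j$ counts the queries projecting into bump $j$. Since $\sum_jN_j\le N$, Pinsker's inequality and Assouad's argument bound the average risk below by

$$c\,\varepsilon^{2\alpha}\Big(1-C\sqrt{N\varepsilon^{2\alpha}/K}\Big).$$

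Take $\varepsilon$ to be a small multiple of $N^{-1/(2\alpha+d)}$. ∎
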